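\documentclass[11pt]{article}

\usepackage[round]{natbib}
\usepackage{amssymb, amsthm, amsmath, bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\taubar}{\bar{\tau}}
\newcommand{\est}{\widehat{\bar{\tau}}}
\newcommand{\bQ}{{\bm Q}}
\newcommand{\btau}{{\bm \tau}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}

\title{Deriving the Generalized Neymanian Decomposition from a Sample of Two Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This article gives a short proof of the generalized Neymanian variance decomposition of Mukerjee, Dasgupta and Rubin, for any number of treatments, any assignment mechanism and any linear unbiased estimator. The matrix indexing their decomposition is shown to define a design for drawing two units without replacement. Their variance bound is the second moment of the estimator less the expected product of the treatment contrasts of these two units. The decomposition then follows by centering, and no formula for the sampling variance has to be derived. The argument extends to nonlinear unbiased estimators. It also yields a brief proof of a known existence theorem for split-plot experiments with unequal whole-plots.
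\end{abstract}

\section{Introduction}

The sampling variance of an estimated treatment effect depends on products of potential outcomes that cannot be observed together. \cite{Neyman} met this difficulty for completely randomized experiments by writing the variance as an estimable quantity less a nonnegative term, which disappears when all units have the same treatment effect. \cite{MDR}, hereafter MDR, extended this decomposition to general assignment mechanisms and linear unbiased estimators (LUEs). Their main result, Theorem 2 of the arXiv version whose numbering we use, gives one decomposition for each matrix $\bQ$ in a certain class.

The proof in MDR has three stages. A lemma from survey sampling expands the product moments of the estimated treatment means. These expansions are assembled into a formula for the sampling variance. The squared estimand is then expanded over pairs of units and pairs of treatments, and is merged with that formula. Later, \cite{CI} gave an alternative proof for two treatments and the estimator of \cite{HT}. A more general approach, due to \cite{Middleton} and \cite{HMS}, writes the variance as a quadratic form in all the potential outcomes, and adds a positive semidefinite (psd) slack matrix that cancels the unobservable entries. Recently, \cite{KR} used this approach to obtain Neyman-type estimators for complex designs. Both the original route and the slack matrix route first compute the variance and then repair it.

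\medskip

This article starts instead from the bound, and recognizes it as
\begin{equation}
E(\est^{\,2}) - E(\tau_I \tau_J). \label{eq:idea}
\end{equation}
Here $\est$ is the estimator, and $\tau_I$, $\tau_J$ are the treatment contrasts of two \emph{distinct} units, each uniformly distributed over the population. Because $\est$, $\tau_I$ and $\tau_J$ have the same mean, (\ref{eq:idea}) equals $\var(\est) - \cov(\tau_I,\tau_J)$, and this is the decomposition. To our knowledge, this reading of $\bQ$ as a sampling design is new. \cite{Bai} also put weights on pairs, in finely stratified experiments, but their weights correspond to the negated off-diagonal entries of $\bQ$, which need not be nonnegative in the class of MDR.

Section \ref{s:setup} fixes the notation. Section \ref{s:main} presents the decomposition and its consequences for estimation. Section \ref{s:examples} examines some particular two-unit designs, and Section \ref{s:discussion} compares the argument with earlier ones. All proofs are in the Appendix, and none uses a result of the papers cited above.

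\section{Potential outcomes, treatment contrasts and the assignment mechanism} \label{s:setup}

There are $N$ units and a finite set $Z$ of treatments. Unit $i$ has the fixed potential outcome $Y_i(z)$ under treatment $z$, and ${\bm Y}(z) = (Y_1(z), \ldots, Y_N(z))'$. A treatment contrast is specified by a nonzero function $g$ on $Z$ with $\sum_z g(z) = 0$. Its unit-level and population-level values are
\[
\tau_i = \sum_z g(z) Y_i(z), \qquad \taubar = \frac1N \sum_i \tau_i,
\]
and we write $\btau = (\tau_1, \ldots, \tau_N)'$.

The assignment is a random partition $T = \{T(z) : z \in Z\}$ of the units, having any known distribution. The units in $T(z)$ receive treatment $z$. Let $W_i(z)$ be the indicator of $i \in T(z)$, and put $\pi_i(z) = E\{W_i(z)\}$ and $\pi_{ij}(z,z^*) = E\{W_i(z) W_j(z^*)\}$. As in MDR, every $\pi_i(z)$ is positive.

\section{Neymanian inference through a sample of two units} \label{s:main}

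\subsection{LUEs and the variance bound}

For each $z$, let $a(T,z) + \sum_{i \in T(z)} b_i(T,z) Y_i(z)$ be any LUE of $\sum_i Y_i(z)/N$, with known coefficients. Combining these with weights $g(z)$ gives
\begin{equation}
\est = a + \sum_i \sum_z c_i(z) Y_i(z), \qquad E(\est) = \taubar, \label{eq:est}
\end{equation}
where $a = \sum_z g(z) a(T,z)$, and $c_i(z)$ equals $g(z) b_i(T,z)$ if $i \in T(z)$ and zero otherwise.

Let $\mathbb{Q}$ be the class of symmetric psd matrices $\bQ = (q_{ij})$ of order $N$ having all row sums zero and all diagonal elements $1/N^2$. For $\bQ \in \mathbb{Q}$, the bound of MDR is
\begin{align}
V_{\bQ}(\est) = M &+ \sum_i \sum_z \left\{ M_i(z) Y_i(z) + M_{ii}(z) Y_i(z)^2 \right\} \nonumber \\
&+ \sum_{i \ne j} \sum_{z, z^*} \widetilde{M}_{ij}(z,z^*) Y_i(z) Y_j(z^*), \label{eq:V}
\end{align}
where $\sum_{i \ne j}$ runs over ordered pairs, and
\begin{equation}
\begin{gathered}
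M = E(a^2), \qquad M_i(z) = 2E\{a\, c_i(z)\}, \qquad M_{ii}(z) = E\{c_i(z)^2\}, \\
\widetilde{M}_{ij}(z,z^*) = E\{c_i(z) c_j(z^*)\} + g(z) g(z^*) (q_{ij} - 1/N^2).
\end{gathered} \label{eq:M}
\end{equation}

\begin{remark}
MDR express these coefficients through auxiliary constants which, written out, are
\begin{gather*}
A(z,z^*) = E\{a(T,z)\, a(T,z^*)\}, \\
A_i^{(1)}(z,z^*) = A_i^{(2)}(z^*,z) = E\{W_i(z)\, b_i(T,z)\, a(T,z^*)\}, \\
B_{ij}(z,z^*) = E\{W_i(z) W_j(z^*)\, b_i(T,z)\, b_j(T,z^*)\}.
\end{gather*}
Definition (\ref{eq:M}) is theirs with the weights $g$ moved inside the expectations. The auxiliary constants are not needed below.
\end{remark}

\subsection{The two-unit design and the decomposition}

For $\bQ \in \mathbb{Q}$, define
\[
p_{ij} = 1/N^2 - q_{ij}, \qquad i, j = 1, \ldots, N.
\]

\begin{lemma} \label{lem}
The $p_{ij}$ form the distribution of a pair $(I,J)$ of distinct units, each uniform on $\{1, \ldots, N\}$, and $\cov(x_I, y_J) = -{\bm x}' \bQ {\bm y}$ for all ${\bm x}, {\bm y} \in \mathbb{R}^N$.
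\end{lemma}

The pair $(I,J)$ is only a device for calculation, and is not drawn in the experiment. It gives Theorem 2 of MDR in full, as follows.

\begin{theorem} \label{thm}
For any assignment mechanism, any LUE (\ref{eq:est}) and any $\bQ \in \mathbb{Q}$,
\begin{enumerate}
\item[(1)] $\var(\est) = V_{\bQ}(\est) - \btau' \bQ \btau$;
\item[(2)] $\var(\est) \le V_{\bQ}(\est)$;
\item[(3)] equality holds in part (2) for every treatment contrast if and only if
\begin{equation}
\bQ \{ {\bm Y}(z) - {\bm Y}(z^*) \} = {\bm 0}, \qquad z, z^* \in Z. \label{eq:GA}
\end{equation}
\end{enumerate}
\end{theorem}

\noindent Lemma \ref{lem} and Theorem \ref{thm} are proved at the start of the Appendix.

\begin{remark}
Each requirement on $\bQ$ has a sampling interpretation.
\begin{enumerate}
\item[(i)] The diagonal condition says that the draws are without replacement. Hence $\tau_I \tau_J$ never multiplies two potential outcomes of one unit.
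\item[(ii)] The row sum condition says that each draw is uniform. Hence $\tau_I$ and $\tau_J$ have mean $\taubar$.
\item[(iii)] Semidefiniteness says that no variable is positively correlated between the two draws. Hence the bound is conservative.
\end{enumerate}
The generalized additivity condition (\ref{eq:GA}) says that every treatment contrast is uncorrelated between the draws.
\end{remark}

\subsection{Estimating the sampling variance and covariance}

Suppose that
\begin{equation}
\pi_{ij}(z,z^*) > 0 \quad \text{whenever} \quad p_{ij}\, g(z) g(z^*) \ne 0. \label{eq:SAP}
\end{equation}
When $\pi_{ij}(z,z^*) = 0$, we have $\widetilde{M}_{ij}(z,z^*) = -p_{ij}\, g(z) g(z^*)$ by (\ref{eq:M}). Thus (\ref{eq:SAP}) is the second-order assignment probability condition of MDR: every monomial with a nonzero coefficient in (\ref{eq:V}) is observed with positive probability. Retaining the observed terms, each divided by that probability, gives their unbiased estimator of $V_{\bQ}(\est)$. By Theorem \ref{thm}, it has bias $\btau' \bQ \btau \ge 0$ for $\var(\est)$, and is unbiased under (\ref{eq:GA}).

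In the form (\ref{eq:idea}), however, the first term is estimated by $\est^{\,2}$ itself, so that linearity can be dispensed with. Let $z_i$ denote the treatment received by unit $i$.

\begin{proposition} \label{prop:any}
Let $\bQ \in \mathbb{Q}$ satisfy (\ref{eq:SAP}), and let $\est$ be any unbiased estimator of $\taubar$, linear or not. Then
\begin{equation}
\est^{\,2} - \sum_{i \ne j} p_{ij}\, \frac{g(z_i) g(z_j) Y_i(z_i) Y_j(z_j)}{\pi_{ij}(z_i, z_j)} \label{eq:any}
\end{equation}
has expectation $\var(\est) + \btau' \bQ \btau$.
\end{proposition}

Subtracting an estimate of the squared estimand from the squared estimator is a classical device in survey sampling. In (\ref{eq:any}), the lower bound $E(\tau_I \tau_J)$ takes the place of $\taubar^2$, which is not estimable.

Covariances are handled by the same centering. For two contrasts with unit-level vectors $\btau_{[1]}, \btau_{[2]}$ and unbiased estimators $\est_1, \est_2$, Lemma \ref{lem} gives
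\[
E(\est_1 \est_2) - E(\tau_{[1]I}\, \tau_{[2]J}) = \cov(\est_1, \est_2) + \btau_{[1]}' \bQ \btau_{[2]}.
\]

\section{A closer look at the two-unit designs, with examples} \label{s:examples}

Partition the units into groups $\Omega_1, \ldots, \Omega_H$ of sizes $N_1, \ldots, N_H$. The particular matrices studied by MDR correspond to simple ways of drawing two units.

\medskip

\noindent \textbf{Example 1: Strict additivity.} Simple random sampling without replacement has $p_{ij} = 1/\{N(N-1)\}$ for $i \ne j$, and gives their $\bQ_{\text{strict}}$. Neyman's term $-\sum_i (\tau_i - \taubar)^2/\{N(N-1)\}$ is the familiar covariance between two such draws.

\medskip

\noindent \textbf{Example 2: Additivity within strata.} Let every $N_h \ge 2$. Draw two units independently and uniformly and, if they coincide, redraw the second uniformly from the rest of its group. Then $q_{ij} = -1/\{N^2(N_h - 1)\}$ for distinct $i,j \in \Omega_h$, and $q_{ij} = 0$ across groups. This is $\bQ_{\text{strat}}$.

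\medskip

\noindent \textbf{Example 3: Additivity between whole-plots.} Let there be $H \ge 2$ groups of equal size. Draw two groups at random without replacement, and one unit at random from each. Then $q_{ij} = 1/N^2$ within groups, and $q_{ij} = -1/\{N^2(H-1)\}$ across groups. This is $\bQ_{\text{whole-plot}}$.

\medskip

In a split-plot experiment, units in one whole-plot cannot receive different levels of the whole-plot factor. For a contrast involving more than one such level, (\ref{eq:SAP}) therefore forces $I$ and $J$ into different whole-plots. For $H \ge 2$, let $\mathbb{Q}(\Omega)$ be the set of $\bQ \in \mathbb{Q}$ under which $I$ and $J$ always lie in different groups.

\begin{proposition} \label{prop:groups}
\begin{itemize}
\item[(a)] Every $\bQ \in \mathbb{Q}(\Omega)$ is constant on each block $\Omega_h \times \Omega_k$, and has rank at most $H-1$.
\item[(b)] If the groups have equal sizes, the largest eigenvalue of $\bQ \in \mathbb{Q}(\Omega)$ is at least $1/\{N(H-1)\}$, with equality exactly for the design in Example 3.
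\item[(c)] If $H \ge 3$, then $\mathbb{Q}(\Omega)$ contains a matrix of rank $H-1$ if and only if $N_h < N/2$ for every $h$.
\end{itemize}
\end{proposition}

\begin{remark}
Parts (a) and (b) give Proposition 2 of MDR and, with $H = N$, their Proposition 1 on the minimax bias of the Neymanian estimator. The trace argument used for (b) is theirs. Part (c) is Theorem 4 of \cite{MD}, whose matrix has entries $N^2 N_h N_k q_{ij}$ for $i \in \Omega_h$, $j \in \Omega_k$. Their construction requires a vector of signs and two mixing constants, supplied by a separate lemma. In view of Lemma \ref{lem}, the task is to draw two groups with probabilities proportional to size, and the standard design of \cite{Brewer} and \cite{Durbin} turns out to solve it. The resulting bias has weights proportional to $N_h^2/(N - 2N_h)$, which also occur in the estimator of \cite{PM} for blocks of unequal size.
\end{remark}

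\section{Discussion} \label{s:discussion}

The simplification lies in part (1) of Theorem \ref{thm}, from which parts (2) and (3) follow as in MDR. The original proof is itself elementary, and it too uses the zero diagonal of the matrix $(p_{ij})$. What is saved is the computation around that fact. The product moment lemma, the variance formula and the expansion of $\taubar^2$ are replaced by the recognition of one square. In contrast to the slack matrix route, no covariance matrix indexed by unit--treatment pairs is formed, and no cancellation of its entries has to be checked. Indeed, an unobservable product $Y_i(z) Y_i(z^*)$, $z \ne z^*$, occurs in neither term of (\ref{eq:idea}).

The argument also separates the hypotheses. Linearity serves only to identify (\ref{eq:V}) with (\ref{eq:idea}). The decomposition itself needs only that three random variables have the same mean.

\section*{Appendix}

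\noindent \textbf{Proof of Lemma \ref{lem}:}

\medskip

\noindent With ${\bm e}_i$ denoting the $i$th unit vector,
\begin{equation}
p_{ij} = \tfrac12 ({\bm e}_i - {\bm e}_j)' \bQ ({\bm e}_i - {\bm e}_j), \label{eq:p}
\end{equation}
so $p_{ij} \ge 0$ and $p_{ii} = 0$. The rows and columns of $\bQ$ sum to zero, so those of $(p_{ij})$ sum to $1/N$. Finally, $\cov(x_I, y_J) = \sum_{i,j} (p_{ij} - 1/N^2) x_i y_j = -{\bm x}' \bQ {\bm y}$. \qed

\bigskip

\noindent \textbf{Proof of Theorem \ref{thm}:}

\medskip

\noindent Write $\est = a + \sum_i X_i$, where $X_i = \sum_z c_i(z) Y_i(z)$. Unit $i$ receives only one treatment, so $X_i^2 = \sum_z c_i(z)^2 Y_i(z)^2$. Summing over the treatments in (\ref{eq:V}) therefore gives
\begin{align*}
V_{\bQ}(\est) &= E\Big\{ a^2 + \sum_i (2aX_i + X_i^2) + \sum_{i \ne j} X_i X_j \Big\} - \sum_{i \ne j} p_{ij} \tau_i \tau_j \\
&= E(\est^{\,2}) - E(\tau_I \tau_J).
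\end{align*}
Since $\est$, $\tau_I$ and $\tau_J$ all have mean $\taubar$,
\begin{equation}
E(\est^{\,2}) - E(\tau_I \tau_J) = \var(\est) - \cov(\tau_I, \tau_J) = \var(\est) + \btau' \bQ \btau. \label{eq:center}
\end{equation}
This is part (1). As $\bQ$ is psd, $\btau' \bQ \btau = \|\bQ^{1/2} \btau\|^2 \ge 0$, with equality exactly when $\bQ \btau = {\bm 0}$. Part (2) follows. So does part (3), because the differences ${\bm Y}(z) - {\bm Y}(z^*)$, $z \ne z^*$, are themselves contrast vectors and span all the others. \qed

\bigskip

\noindent \textbf{Proof of Proposition \ref{prop:any}:}

\medskip

\noindent The pair $(z_i, z_j)$ equals $(z, z^*)$ with probability $\pi_{ij}(z,z^*)$. By (\ref{eq:SAP}), the $(i,j)$ term of the sum in (\ref{eq:any}) thus has expectation $p_{ij} \tau_i \tau_j$. Now apply (\ref{eq:center}), which does not use linearity. \qed

\bigskip

\noindent \textbf{Proof of Proposition \ref{prop:groups}:}

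\begin{itemize}
\item[(a)] If $i$ and $j$ share a group, then $p_{ij} = 0$, and so $\bQ {\bm e}_i = \bQ {\bm e}_j$ by (\ref{eq:p}). By symmetry, $\bQ$ is constant on blocks. Its columns lie in the space $L$ of vectors that are constant on groups and sum to zero, and $\dim L = H-1$.

\item[(b)] The trace $1/N$ is the sum of at most $H-1$ positive eigenvalues, which gives the bound. Equality holds exactly when $N(H-1) \bQ$ is the orthogonal projector on $L$. This projector has entries $(H-1)/N$ within groups and $-1/N$ across groups, which gives Example 3.

\item[(c)] Put $f_h = N_h/N$. For $\bQ \in \mathbb{Q}(\Omega)$, the events $I \in \Omega_h$ and $J \in \Omega_h$ are disjoint and each has probability $f_h$, so $f_h \le 1/2$. If $f_h = 1/2$, exactly one draw falls in $\Omega_h$. Then (a), applied to $\Omega_h$ and its complement, shows that $\bQ$ has rank at most $1 < H-1$. This proves necessity.

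Conversely, let every $f_h < 1/2$, and put $d_h = 1/(1-2f_h)$ and $D = 1 + \sum_h f_h d_h$. Set $p_{ij} = 0$ within groups, and
\[
p_{ij} = \frac{d_h + d_k}{N^2 D}, \qquad i \in \Omega_h, \ j \in \Omega_k, \ h \ne k.
\]
Because $\sum_{k \ne h} f_k (d_h + d_k) = (1-2f_h) d_h + \sum_k f_k d_k = D$, each row of $(p_{ij})$ sums to $1/N$. Hence $\bQ = (1/N^2 - p_{ij})$ is symmetric, with zero row sums and diagonal elements $1/N^2$. If ${\bm x}$ has group totals $t_h$ with $\sum_h t_h = 0$, then
\[
{\bm x}' \bQ {\bm x} = -\frac{1}{N^2 D} \sum_{h \ne k} (d_h + d_k) t_h t_k = \frac{2}{N^2 D} \sum_h d_h t_h^2.
\]
As $\bQ$ annihilates constant vectors, it is psd, and so belongs to $\mathbb{Q}(\Omega)$. The last display is positive for every nonzero ${\bm x} \in L$, so the rank is $H-1$. \qed
\end{itemize}

\small
\begin{thebibliography}{99}

\bibitem[Bai et al.(2026)]{Bai}
Bai, Y., Huang, X., Romano, J. P., Shaikh, A. M., and Tabord-Meehan, M. (2026), ``Graph-Laplacian Variance Estimators for Finely Stratified Experiments,'' arXiv:2608.10177.

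\bibitem[Brewer(1963)]{Brewer}
Brewer, K. R. W. (1963), ``A Model of Systematic Sampling with Unequal Probabilities,'' \emph{Australian Journal of Statistics}, 5, 5--13.

\bibitem[Chattopadhyay and Imbens(2024)]{CI}
Chattopadhyay, A. and Imbens, G. W. (2024), ``Neymanian Inference in Randomized Experiments,'' arXiv:2409.12498.

\bibitem[Durbin(1967)]{Durbin}
Durbin, J. (1967), ``Design of Multi-Stage Surveys for the Estimation of Sampling Errors,'' \emph{Applied Statistics}, 16, 152--164.

\bibitem[Harshaw et al.(2026)]{HMS}
Harshaw, C., Middleton, J., and S\"avje, F. (2026), ``Optimized Variance Estimation under Interference and Complex Experimental Designs,'' arXiv:2112.01709 (first version 2021).

\bibitem[Horvitz and Thompson(1952)]{HT}
Horvitz, D. G. and Thompson, D. J. (1952), ``A Generalization of Sampling Without Replacement from a Finite Universe,'' \emph{Journal of the American Statistical Association}, 47, 663--685.

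\bibitem[Klosin and Roth(2026)]{KR}
Klosin, S. and Roth, J. (2026), ``Simple Standard Errors for Complicated (Quasi-)Experimental Designs,'' arXiv:2610.12674.

\bibitem[Middleton(2021)]{Middleton}
Middleton, J. A. (2021), ``Unifying Design-based Inference: On Bounding and Estimating the Variance of any Linear Estimator in any Experimental Design,'' arXiv:2109.09220.

\bibitem[Mukerjee and Dasgupta(2019)]{MD}
Mukerjee, R. and Dasgupta, T. (2019), ``Causal Inference from Possibly Unbalanced Split-Plot Designs: A Randomization-based Perspective,'' arXiv:1906.08420.

\bibitem[Mukerjee, Dasgupta and Rubin(2016)]{MDR}
Mukerjee, R., Dasgupta, T., and Rubin, D. B. (2016), ``Causal Inference in Rebuilding and Extending the Recondite Bridge between Finite Population Sampling and Experimental Design,'' arXiv:1606.05279. Published as ``Using Standard Tools From Finite Population Sampling to Improve Causal Inference for Complex Experiments,'' \emph{Journal of the American Statistical Association}, 113 (2018), 868--881.

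\bibitem[Neyman(1923)]{Neyman}
Neyman, J. (1923), ``On the Application of Probability Theory to Agricultural Experiments. Essay on Principles. Section 9,'' translated in \emph{Statistical Science}, 5 (1990), 465--472.

\bibitem[Pashley and Miratrix(2017)]{PM}
Pashley, N. E. and Miratrix, L. W. (2017), ``Insights on Variance Estimation for Blocked and Matched Pairs Designs,'' arXiv:1710.10342.

\end{thebibliography}

\end{document}
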